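# Convex Programs of Parallel Deep ReLU Networks Are Universal from Depth Four

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Ergen and Pilanci showed that parallel ReLU networks of any depth have zero duality gap, so their minimum norm training problem is equivalent to a convex program. That program has infinitely many constraints. With one output and at most three layers, it can be rewritten as a second-order cone program. We prove that from four layers on it is as general as a convex semialgebraic program can be: the cone over any compact convex semialgebraic set is a linear image of a face of the epigraph of its optimal value. The construction uses one output and eight input dimensions, and a single data matrix serves all depths $L\ge4$ and all sufficiently large widths. Hence any family of cones that expresses these training problems expresses every compact convex semialgebraic set. This excludes semidefinite programs of any size, as well as programs over products of any finite list of cones.

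## 1 Introduction

Training a ReLU network is a non-convex problem, yet several architectures admit exact convex reformulations. Such a reformulation is most useful when it is a finite program over well-understood cones, because it can then be passed to a standard solver.

For two-layer networks with one output, Pilanci & Ergen (2020) obtained a second-order cone program whose size is polynomial when the data rank is fixed. Enumerating activation patterns also handles three-layer parallel networks (Ergen & Pilanci, 2021; Kim et al., 2024). Polynomial activations lead to semidefinite programs (Bartan & Pilanci, 2021). Several outputs lead to copositive programs (Sahiner et al., 2021), and deep linear networks have completely positive formulations (Prakhya & Yurtsever, 2026). Wang et al. (2023) proved strong duality for parallel ReLU networks of every depth, but their convex program is semi-infinite.

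Convexity alone does not guarantee a finite description over standard cones. Some compact convex semialgebraic sets have no semidefinite representation (Scheiderer, 2018). Neither does the copositive cone of order at least five (Bodirsky et al., 2022), which points to an obstruction for networks with several outputs. Products of small cones cannot even express large semidefinite cones (Fawzi, 2019; Averkov, 2019; Saunderson, 2020).

For non-convex training, Abrahamsen et al. (2021) and Bertschinger et al. (2023) encoded arbitrary polynomial systems, in the tradition of Mnëv (1988). These are the closest earlier universality results. They rely on a prescribed, limited number of neurons. Zero duality gap is obtained in the opposite regime, where there are enough branches to make the problem convex.

### 1.1 Contributions

We determine how far the convex program of Wang et al. (2023) can be simplified.

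- We show that the program is **universal from depth four**. Its faces realize all compact convex semialgebraic sets. Neither the depth nor the class of sets can be improved.
- Universality holds with **one output, input dimension eight, and arbitrarily large widths**. The main tool is a single dual certificate that is valid at every depth and width.
- We deduce **unconditional lower bounds on exact conic formulations**, with no restriction on their size.

Table 1 places these results next to earlier ones.

| | $L=2$ | $L=3$ | $L\ge4$ |
|---|---|---|---|
| duality gap, previous work | $0$ | $0$ | $0$ |
| convex program, previous work | second-order cone | second-order cone | semi-infinite |
| convex program, this paper | | | **universal** |

*Table 1: Parallel ReLU networks with $L$ layers and one output.*

### 1.2 Notations

We write $[n]=\{1,\dots,n\}$ and $t_+=\max(t,0)$. The rows of $\mathbf X\in\mathbb R^{N\times d}$ are the samples, $\mathbf y\in\mathbb R^N$ holds the labels, and $f(\mathbf X)$ is the vector of values of $f$ on the samples. A *functional* always means a finite linear combination of point evaluations. The convex cone generated by $S$ is $\operatorname{cone}(S)$.

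### 1.3 Motivations and Background

Fix a depth $L$ and widths $m_1,\dots,m_{L-2}\ge1$. A *branch* is a function
$$
f(\mathbf z)=\big(((\mathbf z^T\mathbf W_1)_+\cdots\mathbf W_{L-2})_+\mathbf w_{L-1}\big)_+,\qquad \|\mathbf W_l\|_F\le1,\quad\|\mathbf w_{L-1}\|_2\le1,
$$
where $\mathbf W_l$ has $m_l$ columns. Wang et al. (2023) penalize the $L$-th powers of the Frobenius norms. After rescaling, their training problem with $m$ branches is
$$
P(\mathbf y)=\min\ \frac L2\sum_{j=1}^m|w_j|\quad\text{s.t.}\quad\sum_{j=1}^m w_jf_j(\mathbf X)=\mathbf y,\quad f_1,\dots,f_m\text{ branches}. \tag{1}
$$
We assume $m\ge N+1$ throughout. Their Theorem 6 then gives
$$
P(\mathbf y)=\max\ \boldsymbol\lambda^T\mathbf y\quad\text{s.t.}\quad|\boldsymbol\lambda^Tf(\mathbf X)|\le L/2\ \text{ for every branch } f. \tag{2}
$$
The constraint in (2) still ranges over all deep networks. This leads to our question:

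> *Which cones are needed to write (2) as a finite convex program?*

### 1.4 Organization

Section 2 states the main result. Section 3 isolates a family of branches on one face of the convex program. Section 4 encodes polynomial equations in this family and derives the lower bounds. All proofs are in the appendices.

## 2 Shallow vs deep parallel architectures

By Carathéodory's theorem, the epigraph of the optimal value is
$$
\mathcal K=\{(\mathbf y,\mu):P(\mathbf y)\le\mu\}=\operatorname{cone}\{(\pm f(\mathbf X),L/2): f\text{ a branch}\}. \tag{3}
$$
It is a closed convex semialgebraic cone. We use the notion of a finite formulation from Gouveia et al. (2013).

**Definition 1.** Let $\mathcal Q$ be a closed convex cone in a finite-dimensional space. A cone has a *$\mathcal Q$-lift* if it is a linear image of the intersection of $\mathcal Q$ with a linear subspace.

A lift of $\mathcal K$ is thus a conic program for $P(\mathbf y)$ in which the labels enter linearly. Its size and coefficients may depend on $\mathbf X$ and the architecture in any way. For shallow networks the answer to our question is known, and we recall the argument in Appendix A.

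**Proposition 1.** *For $L\le3$, the cone $\mathcal K$ has a lift over a finite product of second-order cones.*

One more layer changes the answer.

**Theorem 1 (main result).** *Let $C\subset\mathbb R^\nu$ be nonempty, compact, convex and semialgebraic. There exist a data matrix $\mathbf X\in\mathbb R^{N\times8}$, an integer $\bar m$ and a linear map $\Pi:\mathbb R^N\to\mathbb R^{1+\nu}$ with the following property. For every $L\ge4$ and all widths with $m_1,m_2\ge\bar m$, the cone $\mathcal K$ has a face $\mathcal F$ such that*
$$
\{\Pi\mathbf y:(\mathbf y,\mu)\in\mathcal F\}=\operatorname{cone}(\{1\}\times C).
$$

Linear images of faces of $\mathcal K$ are convex and semialgebraic, so no other compact set $C$ can occur. The theorem fails for $L\le3$ by Proposition 1, because the $3\times3$ semidefinite cone has no second-order cone lift (Fawzi, 2019).

## 3 A face spanned by four-layer branches

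### 3.1 The family of branches

Write an input as $\mathbf z=(t,\mathbf x)$ with $\mathbf x=(b_1,b_2,\pi)$, where $\pi\in\mathbb R^5$ is viewed as a polynomial of degree at most four. Fix integers $r\ge2$ and $n\ge2r+4$, and define linear forms
$$
\ell_1=b_1,\qquad\ell_2=b_2,\qquad\ell_j=\pi(j)\quad(3\le j\le n).
$$
Any three of these forms are linearly independent. For $k\in[r]$ put
$$
I_k=\{2k+1,2k+2\},\qquad J_k=\{1,2\}\cup I_k.
$$
Let $J_0=\emptyset$ and $F=\{2r+3,\dots,n\}$. For $J\subset[n]$, let $\operatorname{sg}_J(j)$ be $-1$ if $j\in J$ and $+1$ otherwise.

A parameter $\theta=(\xi,\xi',q)$ consists of $\xi,\xi'\in\mathbb R^n_{\ge0}$ and a probability vector $q=(q_0,\dots,q_r)$. It defines
$$
\chi_j=\xi_j(\ell_j)_++\xi'_j(-\ell_j)_+,\qquad
\zeta_J=t_++\sum_{j=1}^n\operatorname{sg}_J(j)\chi_j,
$$
$$
g_\theta=q_0\zeta_\emptyset+\sum_{k=1}^rq_k\min(\zeta_{J_k},0),\qquad f_\theta=(g_\theta)_+ .
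$$
The reference parameter $\theta^*$ has $\xi=\mathbf 1$, $\xi'=0$, $q_0^*=1/(1+3r)$ and $q_k^*=3q_0^*$ for $k\in[r]$. We call $\theta$ *$\eta$-close* if $|q_k-q_k^*|\le\eta$ for all $k$, and $|\xi_j-1|\le\eta$ and $\xi_j'\le\eta$ for all $j\ge3$.

### 3.2 A dual certificate for all depths and widths

To place this family on a face of (3), we need one functional on which it ties exactly and beats every other signed branch, however deep or wide.

**Proposition 2.** *Let $r\ge2$, let $n$ be sufficiently large in terms of $r$, and let $\eta>0$. There exist $\varepsilon,\eta'>0$ and a functional $\Phi$ such that the following hold for all $L\ge4$ and all widths.*

- *(a) Every branch satisfies $-1<\Phi(f)\le1$.*
- *(b) If a branch has $\Phi(f)=1$, then it is a positive multiple of $f_\theta(t,\varepsilon\mathbf x)$ for an $\eta$-close $\theta$.*
- *(c) If $m_1>n$, $m_2>r$, $\xi'=0$ and $\|\theta-\theta^*\|_\infty\le\eta'$, then some positive multiple of $f_\theta(t,\varepsilon\mathbf x)$ is a branch with $\Phi=1$.*

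The functional rewards slope in the direction $t$. It also rewards kinks across the hyperplanes $\ell_j=0$, which it measures on both sides of the surfaces where later neurons of the reference network switch on or off. The slope terms force a maximizer to put almost all of its first-layer norm on $t$. Under that restriction, a sublinear majorant of $\Phi$ stays at most one through every layer. The details are in Appendix B.

Reading neurons from second derivatives is familiar for two layers (Savarese et al., 2019; Ongie et al., 2020). Our layerwise use of the Cauchy–Schwarz inequality is the standard comparison of Frobenius and path norms (Neyshabur et al., 2015).

## 4 Universality and lower bounds

### 4.1 Polynomial equations as faces

We start from a normal form. Such normal forms, and the rescaling of their solutions into a small box, are standard in the existential theory of the reals (Abrahamsen & Miltzow, 2019).

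**Proposition 3.** *Every compact semialgebraic set in $\mathbb R^\nu$ is the projection, onto the first $\nu$ coordinates, of a compact set $V\subset\mathbb R^M$ defined by finitely many equations of the forms*
$$
u_i=\beta_0+\beta_1u_j+\beta_2u_{j+1}\quad(\beta_0\in\mathbb R,\ \beta_1,\beta_2\ge0),\qquad\qquad u_{j+1}=u_j^2 .
$$

The last ReLU of a branch turns certain equations into nonnegative functionals. An equation imposed in this way must hold in every branch of a convex combination, and not merely on average.

**Proposition 4.** *There is $\eta\in(0,q_0^*)$, depending only on $r$, with the following property. Let $k\in[r]$ and $i\in I_k$. Let $A(\xi)=\beta_0+\beta_1\xi_j+\beta_2\xi_{j+1}$ have nonnegative coefficients with sum in $[1,1+\eta]$, and suppose that $A$ depends on no coordinate in $J_k$. Then there is a functional $\Psi$ such that*
$$
\Psi(f_\theta)=\big|(q_0+q_k)A(\xi)-2(q_k-q_0)\xi_i\big|
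$$
*for every $\eta$-close $\theta$ with $\xi'_3=\dots=\xi'_n=0$.*

Two such equations with the same $k$ say that two ratios are equal. This provides both addition and multiplication, and Theorem 1 follows (Appendix C).

### 4.2 Lower bounds for conic formulations

**Theorem 2.** *In each statement below, the data matrix has eight columns, and the conclusion holds for every $L\ge4$ and all sufficiently large $m_1,m_2$.*

1. *For every nonempty compact convex semialgebraic set $C$ there is a data matrix such that, for every cone $\mathcal Q$, a $\mathcal Q$-lift of $\mathcal K$ yields a $\mathcal Q$-lift of $\operatorname{cone}(\{1\}\times C)$.*
2. *There is a data matrix for which neither $\mathcal K$ nor the feasible set of (2) is a projection of the solution set of a linear matrix inequality.*
3. *For every $k$ there is a data matrix for which $\mathcal K$ has no lift over a finite product of closed convex cones of dimension at most $k$.*

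Part 3 covers, for instance, any mixture of linear, second-order, exponential and power cone constraints. The lower bounds also hold with several outputs, because (1) is the restriction of that problem to label matrices supported on the first column.

## 5 Conclusion

Zero duality gap holds for parallel ReLU networks at every depth, but the resulting convex programs fall into two classes. With one output, they are second-order cone programs up to depth three and universal from depth four.

Our result concerns exact formulations on specially constructed data, whose samples are numerous and tightly clustered. It gives no quantitative bound for approximate formulations and says nothing about typical data. We also do not know the smallest input dimension in which universality occurs.

## A Convex programs for at most three layers

We prove Proposition 1 by the enumeration argument of Pilanci & Ergen (2020) and Ergen & Pilanci (2021). For $L=3$, rescaling the neurons shows that the vectors $f(\mathbf X)$ are exactly
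$$
\mathbf v=\Big(\sum_{i=1}^{m_1}\pm(\mathbf X\mathbf u_i)_+\Big)_+,\qquad\sum_i\|\mathbf u_i\|_2\le1 .
$$
Fix the signs and all activation patterns. Then $(\mathbf u_i)_i$ lies in a polyhedral cone on which $\mathbf v$ is linear. For each choice of the outer sign, the pairs $(\pm\mathbf v,\mu)$ with $\frac L2\sum_i\|\mathbf u_i\|_2\le\mu$ form a cone with a second-order cone lift. The cone $\mathcal K$ is the sum of these finitely many cones. For $L=2$ use $\mathbf v=(\mathbf X\mathbf u)_+$. ∎

## B Proof of Proposition 2

The proof uses three lemmas, which are proved in Appendix D. Let $\mathbf e$ be the unit vector in the direction $t$, and call a segment parallel to $\mathbf e$ *vertical*. Write $\ell_j(\mathbf z)=\|\ell_j\|\,\mathbf a_j^T\mathbf z$ with $\|\mathbf a_j\|_2=1$, and put $\Lambda=\sum_j\|\ell_j\|$.

### B.1 Guards and centers

Define the $\Lambda$-Lipschitz functions
$$
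\tau_k=-\sum_j\operatorname{sg}_{J_k}(j)(\ell_j)_+,\qquad\tau^-=\sum_{k=0}^rq_k^*\tau_k,\qquad\tau^+=\min_{k\in[r]}\tau_k,
$$
and the open set
$$
\Omega=\{(t,\mathbf x):\max(0,\tau^-(\mathbf x))<t<\tau^+(\mathbf x)\}.
$$
At $\theta^*$ we have $\zeta_{J_k}=t-\tau_k$ for $t>0$, and $g_{\theta^*}=t-\tau^-$ for $0<t<\tau^+$. With $Q_j^*=\sum_{k:j\in J_k}q_k^*$, we also have
$$
\tau^-=-\sum_j(1-2Q_j^*)(\ell_j)_+,\qquad 1-2Q_j^*>0\quad(j\ge3).
$$

Let $\mathbf x^1=(0,1,0)$, and let $\mathbf x^j=(1,0,0)$ for $j\ge2$. For a radius $\varrho\in(0,1)$ put
$$
O_j^-=\{\mathbf x:\ell_j(\mathbf x)=0,\ \|\mathbf x-\mathbf x^j\|_2<\varrho\}.
$$
For $j\notin F$, define a relatively open subset $O_j^+\subset O_j^-$ as follows.

- If $j\in\{1,2\}$, require $\ell_i<0$ for all $i\in I_1\cup\dots\cup I_r$.
- If $j\in I_k$, require $\sum_{i\in I_k}(\ell_i)_+<\sum_{i\in I_l}(\ell_i)_+$ for all $l\ne k$.

On $O_j^+$, and for $k\in[r]$, we have $\tau_k=\tau^+$ exactly when $j\in J_k$. A *cell* of $O_j^\pm$ is a nonempty subset obtained by prescribing a strict sign for every $\ell_i$ with $i\ne j$. The function $\tau^\pm$ is linear on each cell, and the union of the cells is dense in $O_j^\pm$.

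**Lemma 1.** *For $n$ large in terms of $r$, there exist $65$ points of $\Omega$ (the guards, with repetitions allowed), a radius $\varrho$, and finite sets $Z_j^\pm$ of points on the graph of $\tau^\pm$ over the cells of $O_j^\pm$ (the centers), such that:*

- *(G1) Over each $O_j^-$ we have $0<\tau^-<\tau^+$, and both graphs lie in the interior of the convex hull of the guards.*
- *(G2) One guard is $\mathbf z^\circ=(1+(6-n-2q_0^*)\kappa,\,1,\,0,\,\kappa)$, where $\kappa>0$ and the last entry is a constant polynomial.*
- *(G3) Over each cell there are six centers with linearly independent $\mathbf x$-parts.*
- *(G4) If $\mathbf u\notin\mathbb R\mathbf a_j$, then at most a fraction $1/(1000n)$ of $Z_j^\pm$ is orthogonal to $\mathbf u$.*

We call the points of $Z_j^-$ *lower* centers and those of $Z_j^+$ *upper* centers. From now on, except in Section B.6, we replace guards, centers and $\Omega$ by their images under $(t,\mathbf x)\mapsto(\varepsilon t,\mathbf x)$. This preserves (G4) and the inclusion in (G1).

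### B.2 The functional

Let $\omega>0$. For a center $\mathbf c\in Z_j^\pm$, put $\omega_{\mathbf c}=\omega$ if it is lower and $\omega_{\mathbf c}=\omega^2$ if it is upper. Put $\gamma_{\mathbf c}=4\Lambda\varepsilon\omega_{\mathbf c}$. The three points at *level* $v$ of $\mathbf c$ are
$$
\mathbf c(v,i)=\mathbf c+v\gamma_{\mathbf c}\mathbf e+i\omega_{\mathbf c}\mathbf a_j,\qquad i\in\{-1,0,1\}.
$$
Their second difference is
$$
\Delta_{\mathbf c,v}h=\frac{h(\mathbf c(v,1))-2h(\mathbf c(v,0))+h(\mathbf c(v,-1))}{\omega_{\mathbf c}} .
$$
For a vertical segment $\Gamma$, let $h[\Gamma]$ be the difference quotient of $h$ between its endpoints. We call it the *slope* of $h$ on $\Gamma$. The *test segments* are:

- a vertical segment of length $\omega$ with midpoint at each guard;
- the three vertical segments from level $1$ to level $5$ at each lower center;
- the three vertical segments from level $-5$ to level $-1$ at each upper center.

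Let $S(h)$ be the weighted average of the slopes on the test segments. Each guard has weight $1/130$, and the other segments share the weight $1/2$ equally. The smallest weight $s_0$ does not depend on $\varepsilon$ or $\omega$.

For a lower center, let $\Gamma_{\mathbf c}$ join $\mathbf c(-1,0)$ to $\mathbf c(-\frac12,0)$, and put
$$
R_{\mathbf c}h=-\Delta_{\mathbf c,-1}h-\frac1{2n}h[\Gamma_{\mathbf c}].
$$
Writing $\operatorname{avg}$ for the uniform average, define
$$
\Phi(h)=S(h)+\sum_{j=1}^n\operatorname*{avg}_{\mathbf c\in Z_j^-}\big(\Delta_{\mathbf c,3}h+R_{\mathbf c}h\big)+2\sum_{j\notin F}\operatorname*{avg}_{\mathbf c\in Z_j^+}\big(\Delta_{\mathbf c,1}h-\Delta_{\mathbf c,-3}h\big). \tag{4}
$$
Let $\bar\Phi$ be obtained from (4) by replacing $R_{\mathbf c}h$ and $\Delta_{\mathbf c,1}h$ with their positive parts. Let $\bar\Phi_0$ be $\bar\Phi$ without the terms $(R_{\mathbf c}h)_+$. Both are sublinear, and $\Phi\le\bar\Phi$.

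Each of $R_{\mathbf c}$ and $-\Delta_{\mathbf c,v}$ has exactly one positive coefficient. Considering the sign of $h$ at that point gives, for any function $h$,
$$
R_{\mathbf c}\max(h,0)\le(R_{\mathbf c}h)_+,\qquad
\Delta_{\mathbf c,v}\min(h,0)\le\begin{cases}0,&h(\mathbf c(v,0))\ge0,\\ \Delta_{\mathbf c,v}h,&h(\mathbf c(v,0))<0.\end{cases} \tag{5}
$$

We now fix $\varepsilon$ so that
$$
24n\sqrt{384\,n\Lambda\varepsilon}\le s_0/300 . \tag{6}
$$
Only $\omega$ remains free, and it will be taken sufficiently small. In particular, we may assume the following.

- All points of (4) have $t>0$, and all guard segments lie in $\Omega$.
- All points attached to a center lie in the convex hull of the guards.
- For $i\ne j$, the form $\ell_i$ has a constant nonzero sign on the points attached to each center in $Z_j^\pm$.

### B.3 Proof of part (c)

Let $\xi'=0$. Put $p_0=(1+\varepsilon\sum_j\|\ell_j\|\xi_j)^{-1}$ and $p_j=p_0\varepsilon\|\ell_j\|\xi_j$, so that $\sum_{j=0}^np_j=1$. Let $f(t,\mathbf x)=p_0f_\theta(t,\varepsilon\mathbf x)$.

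Give $\mathbf W_1$ the columns $\sqrt{p_0}\,\mathbf e$ and $\sqrt{p_j}\,\mathbf a_j$. Give $\mathbf W_2$ the entries $\pm\sqrt{p_jq_k}$, with the signs of $\zeta_\emptyset$ in column $0$ and those of $-\zeta_{J_k}$ in column $k$. Take $\mathbf w_3=(\sqrt{q_0},-\sqrt{q_1},\dots,-\sqrt{q_r})$. All three norms equal one, and this branch computes $f$. Unused neurons get zero weights, and additional layers pass the nonnegative output along with weight one.

Across the three vertical lines at a center, the functions $\varepsilon\tau^\pm$ and $\varepsilon\tau_k$ differ from their central values by at most $\gamma_{\mathbf c}/4$. Hence, for small $\omega$, the following strict inequalities hold at $\theta^*$, with $g_\theta$ and $\zeta_J$ evaluated at $(t,\varepsilon\mathbf x)$ and $k\in[r]$.

- On all test segments, $g_\theta>0$ and every $\zeta_{J_k}<0$.
- At the four points of $R_{\mathbf c}$, $g_\theta<0$.
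- At level $1$ of $\mathbf c\in Z_j^+$, $g_\theta>0$. There $\zeta_{J_k}>0$ if $j\in J_k$, and $\zeta_{J_k}<0$ otherwise.

These inequalities persist for $\|\theta-\theta^*\|_\infty\le\eta'$, where $\eta'$ depends on $\omega$. With $Q_j=\sum_{k:j\in J_k}q_k$, they give $S(f)=p_0$ and
$$
R_{\mathbf c}f=0,\qquad\Delta_{\mathbf c,3}f=(1-2Q_j)p_j\qquad(\mathbf c\in Z_j^-),
$$
$$
\Delta_{\mathbf c,-3}f=(1-2Q_j)p_j,\qquad\Delta_{\mathbf c,1}f=(1-Q_j)p_j\qquad(\mathbf c\in Z_j^+).
$$
Index $j$ therefore contributes $p_j$ to (4), and $\Phi(f)=1$.

### B.4 The upper bound

We first treat single neurons $\varphi_{\mathbf u}(\mathbf z)=(\mathbf u^T\mathbf z)_+$.

**Lemma 2.** *For small $\omega$, every unit vector $\mathbf u$ satisfies $\bar\Phi_0(\pm\varphi_{\mathbf u})\le1$. Equality holds only for $\varphi_{\mathbf e}$, for $\varphi_{\pm\mathbf a_j}$ with $j\in[n]$, and for $-\varphi_{\pm\mathbf a_j}$ with $j\notin F$.*

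Fix a branch $f$ with $|\Phi(f)|\ge1$, of any depth $L\ge4$ and any widths. Let $\mathbf H_l(\mathbf z)$ be its activations in layer $l$. For $1\le l\le L-2$ put
$$
\mathcal H_l=\{\mathbf w^T\mathbf H_l:\|\mathbf w\|_2\le1\},\qquad
\mathcal M_l=\{\max(h,0),\ \min(h,0):h\in\mathcal H_l\}.
$$
Also put $\mathcal M_0=\{\pm\varphi_{\mathbf u}:\|\mathbf u\|_2=1\}$. Note that $\pm f\in\mathcal M_{L-2}$.

Summing over the nonzero columns $\mathbf W_{l,i}$ of $\mathbf W_l$, each element of $\mathcal H_l$ has the form
$$
\mathbf w^T\mathbf H_l=\sum_i|w_i|\,\|\mathbf W_{l,i}\|_2\,\psi_i,\qquad
\psi_i=\pm\frac{H_{l,i}}{\|\mathbf W_{l,i}\|_2}\in\mathcal M_{l-1}. \tag{7}
$$
By Cauchy–Schwarz, the coefficients in (7) sum to at most one. Let $\alpha_t$ be the norm of the row of $\mathbf W_1$ that multiplies $t$.

**Lemma 3.** *We have $\alpha_t^2\ge1/2$, and the following hold for $l\ge1$.*

- *(i) If $h\in\mathcal H_l\cup\mathcal M_l$ and $\bar\Phi(h)\ge1$, then $1-\frac1{300}\le h[\Gamma]\le1$ on every test segment.*
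- *(ii) If $h\in\mathcal H_1$ and $\bar\Phi(h)\ge1$, then $R_{\mathbf c}h<0$ at every lower center.*
- *(iii) Let $h\in\mathcal H_l$, let $\psi$ be $\max(h,0)$ or $\min(h,0)$, and suppose $\bar\Phi(\psi)\ge1$. Then $\bar\Phi(\psi)\le\bar\Phi(h)$. Moreover:*
  - *for the maximum, $h>0$ at level $3$ of lower centers and at levels in $[-3,1]$ of upper centers;*
  - *for the minimum, $h<0$ at levels in $[-1,3]$ of lower centers, at level $-3$ of upper centers, and at the guards.*

If $h\in\mathcal H_1$ has $\bar\Phi(h)\ge1$, then $\bar\Phi(h)=\bar\Phi_0(h)$ by (ii). This is at most one by (7) and Lemma 2. Thus $\bar\Phi\le1$ on $\mathcal H_1$. Part (iii) carries this bound from $\mathcal H_l$ to $\mathcal M_l$, and (7) carries it from $\mathcal M_l$ to $\mathcal H_{l+1}$. Hence $|\Phi(f)|=1$, and one of the functions $\psi=\pm f$ satisfies
$$
\Phi(\psi)=\bar\Phi(\psi)=1. \tag{8}
$$

### B.5 The case of equality

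Call a function $h$ *tight* if $\bar\Phi(h)=1$. If $\mathbf w^T\mathbf H_l$ is tight, the coefficients in (7) sum to one, so $|w_i|=\|\mathbf W_{l,i}\|_2$ for all $i$. In addition, every $\psi_i$ is tight when $l\ge2$, and $\bar\Phi_0(\psi_i)=1$ when $l=1$.

**The later layers.** For $l\ge2$, Lemma 3(i) determines the sign of each $\psi_i$ in (7). So $\mathcal H_l$ has at most one tight element $g_l$. By (iii), a tight element of $\mathcal M_l$ is $\max(g_l,0)$ or $\min(g_l,0)$. These cannot both be tight, because their slopes add up to that of $g_l$, which is at most one.

It follows that $g_{l+1}$, when it exists, equals the unique tight element of $\mathcal M_l$. Descending from $\psi$, we find that $\psi$ arises from $g:=g_2$ by repeatedly taking the maximum or minimum with zero. Since $\psi\ne0$, it is $\max(g,0)$ or $\min(g,0)$.

**The first layer.** By (7) and (iii), $g$ is a convex combination, with positive weights, of tight functions $\psi_i$. Each is $\max(h_i,0)$ or $\min(h_i,0)$ for a tight $h_i\in\mathcal H_1$. By Lemma 2, every nonzero column of $\mathbf W_1$ has direction $\mathbf e$, $\mathbf a_j$ or $-\mathbf a_j$. Let $p_0,p_j,p_j'$ be the total squared norms of the columns in these directions. They sum to one, and $p_0=\alpha_t^2\ge1/2$.

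For a tight $h\in\mathcal H_1$, let $\kappa_j$ be the sum of its signed coefficients on $\varphi_{\mathbf a_j}$ and $\varphi_{-\mathbf a_j}$. Then $|\kappa_j|\le p_j+p'_j$ and
$$
1=\bar\Phi_0(h)=p_0+\sum_{j\in F}\kappa_j+\sum_{j\notin F}|\kappa_j|.
$$
So all neurons with direction $\pm\mathbf a_j$ enter $h$ with the same sign, and this sign is positive for $j\in F$. Put
$$
\xi_j=\frac{p_j}{p_0\varepsilon\|\ell_j\|},\qquad\xi_j'=\frac{p_j'}{p_0\varepsilon\|\ell_j\|}.
$$
These numbers do not depend on $h$. We obtain $h(t,\mathbf x)=p_0\zeta_J(t,\varepsilon\mathbf x)$, where $J=\{j:\kappa_j<0\}$ is disjoint from $F$. We call $J$ the *type* of $h$.

**The sign of $\psi$.** By (8), $R_{\mathbf c}\psi\ge0$ at every lower center and $\Delta_{\mathbf c,1}\psi\ge0$ at every upper center.

Suppose $\psi=\min(g,0)$. By (iii), $\psi=g<0$ at the points of $R_{\mathbf c}$, so some $\psi_i$ is a minimum. Each minimum has $R_{\mathbf c}\psi_i=R_{\mathbf c}h_i<0$ by (iii) and (ii). Each maximum has $R_{\mathbf c}\psi_i\le0$ by (5) and (ii). This gives $R_{\mathbf c}\psi<0$, a contradiction. Therefore $\psi=\max(g,0)=f$, which completes part (a).

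**The second layer.** At an upper center, (iii) gives $\Delta_{\mathbf c,1}g=\Delta_{\mathbf c,1}f\ge0$. Since $g$ and all $\psi_i$ are tight, each sublinear term of $\bar\Phi$ is additive over this convex combination. Hence $\Delta_{\mathbf c,1}\psi_i\ge0$ for every $i$.

Let $j$ belong to the type of $h_i$ and let $\mathbf c\in Z_j^+$, so that $\Delta_{\mathbf c,1}h_i<0$. If $\psi_i$ were a maximum, (iii) would give $\Delta_{\mathbf c,1}\psi_i=\Delta_{\mathbf c,1}h_i<0$. So $\psi_i$ is a minimum, and (5) forces $h_i(\mathbf c(1,0))\ge0$.

Thus maxima have empty type. Minima have nonempty type, because $\zeta_\emptyset\ge0$. Grouping equal types, we get
$$
g(t,\mathbf x)=p_0\Big(q_\emptyset\zeta_\emptyset+\sum_{J\in\mathcal J}q_J\min(\zeta_J,0)\Big)(t,\varepsilon\mathbf x),
$$
where $\mathcal J$ is a family of nonempty sets, $q_J>0$ for $J\in\mathcal J$, and the weights sum to one. Put
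$$
\bar g=q_\emptyset\zeta_\emptyset+\sum_{J\in\mathcal J}q_J\zeta_J=t_++\sum_j(1-2Q_j)\chi_j,\qquad Q_j=\sum_{J\ni j}q_J .
$$
Evaluated at $(t,\varepsilon\mathbf x)$, these functions have three properties.

- (E1) For $J\in\mathcal J$, the function $\zeta_J$ is negative at the guards.
- (E2) For $j\in J\in\mathcal J$, the function $\zeta_J$ has a zero within $O(\omega)$ of each center in $Z_j^+$.
- (E3) The function $\bar g$ has a zero within $O(\omega)$ of each lower center.

Property (E1) is part of (iii). For (E2), $\zeta_J$ is negative at $\mathbf c(-3,0)$ and nonnegative at $\mathbf c(1,0)$.

For (E3), part (iii) shows that $p_0\bar g$ agrees with $g$ at levels in $[-1,3]$ and is positive at $\mathbf c(3,0)$. If it were nonnegative at all four points of $R_{\mathbf c}$, then $R_{\mathbf c}f$ would be a convex combination of the negative numbers $R_{\mathbf c}h_i$. This contradicts $R_{\mathbf c}f\ge0$, so $\bar g$ changes sign near $\mathbf c$.

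### B.6 Proof of part (b)

We must show that, for small $\omega$, we have $\mathcal J\subset\{J_1,\dots,J_r\}$ and the parameters are $\eta$-close. Suppose this fails along a sequence $\omega\to0$, where the depth and widths may vary along the sequence.

The parameters are bounded, because $p_0\ge1/2$ and $\varepsilon$ is fixed. Pass to a subsequence on which $\mathcal J$ is constant and $\xi,\xi',q$ converge. We work with the limits, in the coordinates of Lemma 1. By (E1)–(E3), (G3) and continuity,
$$
\zeta_J(\mathbf z^\circ)\le0\qquad(J\in\mathcal J), \tag{9}
$$
$$
\tau^++\sum_i\operatorname{sg}_J(i)\chi_i=0\ \text{ on }O_j^+\qquad(j\in J\in\mathcal J), \tag{10}
$$
$$
\tau^-+\sum_i(1-2Q_i)\chi_i=0\ \text{ on }O_j^-\qquad(j\in[n]). \tag{11}
$$
The hyperplanes $\ell_i=0$ with $i\ne j$ cut distinct hyperplanes out of $\ell_j=0$. So whenever $O_j^\pm$ meets $\ell_i=0$, the kinks across $\ell_i=0$ in these identities must cancel. The kink of $\chi_i$ is $\xi_i+\xi_i'$ times that of $(\ell_i)_+$.

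Applying this to (11) for two different $j\in F$ gives
$$
(1-2Q_i)(\xi_i+\xi_i')=1-2Q_i^*>0\qquad(i\ge3). \tag{12}
$$
For the same two $j$, evaluate (11) at $(1,0,\pi)$, first with $\pi=0$ and then with $\pi(s)$ a small negative multiple of $(s-j)^2$. Subtracting gives $\sum_{i\ge3}(1-2Q_i)\xi_i'(i-j)^2=0$. Since $0<1-2Q_i\le1$ by (12), we obtain
$$
\xi_i'=0,\qquad\xi_i\ge1-2Q_i^*\qquad(i\ge3).
$$
Also $\mathcal J\ne\emptyset$, since otherwise the left side of (11) would be positive.

Let $J\in\mathcal J$, and suppose first that $J\subset\{1,2\}$. If $j\in J$ and $i=3-j$, the coefficient of $b_i$ in (10) gives $1+\operatorname{sg}_J(i)\xi_i=0$. Applying this twice yields $J=\{1,2\}$ and $\xi_1=1$. Since $\sum_{i\ge3}(1-2Q_i^*)=n-6+4q_0^*$, property (G2) gives
$$
\zeta_J(\mathbf z^\circ)\ge(6-n-2q_0^*)\kappa+(n-6+4q_0^*)\kappa>0 .
$$
This contradicts (9).

So $J$ contains an index $j$ of some pair $I_k=\{j,j'\}$. The set $O_j^+$ meets $\ell_i=0$ for every $i\notin\{1,j\}$. Indeed, take $(b_1,b_2)=(1,0)$, and let $\pi$ be a small positive multiple of $(s-j)(s-j')$ if $i\in\{2,j'\}$, and of $(s-j)(s-j')(s-i)^2$ otherwise. As $\tau^+=\tau_k$ on $O_j^+$, identity (10) gives
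$$
\operatorname{sg}_J(i)(\xi_i+\xi_i')=\operatorname{sg}_{J_k}(i)\qquad(i\notin\{1,j\}).
$$
The coefficient of $b_1$ shows that $1\in J$. Hence $J=J_k$.

Repeating the argument with $j'$, we get $\xi_i=1$ for all $i\ge3$. Now (12) gives $q_{J_k}=q_k^*$ for every $k\in[r]$, and so $q_\emptyset=q_0^*$. The claim therefore holds far enough along the sequence, a contradiction. ∎

## C Proofs of main results

### C.1 Proof of Proposition 3

A closed semialgebraic set is a finite union of sets $\{P_1\ge0,\dots,P_k\ge0\}$ with polynomials $P_i$ (Bochnak et al., 1998, Theorem 2.7.2). Here each piece is compact, so it is the projection of the compact algebraic set $\{P_i=v_i^2,\ i\in[k]\}$. After padding with zero coordinates, the union of these sets is a compact algebraic set that projects onto the given one.

Evaluate its defining polynomials step by step, with a new variable for each intermediate value, and require the final values to be zero. By polarization, it suffices to use constants, nonnegative multiples, sums, negations and squares. Copy equations $u_i=u_j$ move operands to adjacent positions. Negation is expressed by $u_i=0$ and $u_i=u_j+u_{j+1}$. Every new variable is a polynomial in the old ones, so the solution set stays compact. ∎

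### C.2 Proof of Proposition 4

Choose $\pi$ of degree at most four with the following values:

- $\pi(i)=2$;
- at each index on which $A$ depends, $\pi$ equals the corresponding coefficient;
- at all other indices in $\{3,\dots,n\}$, $\pi$ is negative.

To do so, interpolate the prescribed values and subtract a large multiple of $(s-i)^2(s-j)(s-j-1)$. If $A$ depends on only one index $j'$, use $(s-i)^2(s-j')^2$ instead. If it depends on none, use $(s-i)^2$.

At the points $\mathbf z_v=(\beta_0+v/5,0,0,\pi)$ with $v=0,1,2$, we have
$$
\zeta_\emptyset=A+\tfrac v5+2\xi_i,\qquad\zeta_{J_k}=A+\tfrac v5-2\xi_i,\qquad\zeta_{J_l}\ge2\xi_i-A\quad(l\ne k).
$$
For small $\eta$, the second quantity is negative and the third is positive. Hence
$$
g_\theta(\mathbf z_v)=(q_0+q_k)(A+v/5)-2(q_k-q_0)\xi_i .
$$
This is affine in $v$ and tends uniformly to $4q_0^*v/5$ as $\eta\to0$. It is therefore positive for $v=1,2$ once $\eta$ is small in terms of $r$. The functional $\Psi(f)=2f(\mathbf z_0)-2f(\mathbf z_1)+f(\mathbf z_2)$ then satisfies
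$$
\Psi(f_\theta)=2g_\theta(\mathbf z_0)_+-g_\theta(\mathbf z_0)=|g_\theta(\mathbf z_0)|.\qquad∎
$$

### C.3 Proof of Theorem 1

Let $V\subset\mathbb R^M$ be given by Proposition 3, with $r_1$ linear and $r_2$ quadratic equations. Put $r=r_1+3r_2$, repeating an equation if necessary so that $r\ge2$. Take $\eta$ from Proposition 4. Choose $n$ large enough for Proposition 2 and for $|F|\ge M$, and obtain $\varepsilon$, $\eta'$ and $\Phi$. Put $\bar m=n+1$.

Let $\delta\in(0,\eta]$, to be fixed below. For an $\eta$-close parameter, define
$$
\hat\jmath=2r+2+j,\qquad u_j=\frac{\xi_{\hat\jmath}-1}{\delta},\qquad\rho_k=\frac{q_0+q_k}{2(q_k-q_0)}>0 .
$$
Call an equation $\xi_i=\rho_kA(\xi)$ *admissible* if $k$, $i$ and $A$ satisfy the hypotheses of Proposition 4.

**Encoding.** For each equation $u_{j+1}=u_j^2$, reserve a new index $k$ and write $I_k=\{i,i'\}$. Impose the admissible equations
$$
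\xi_i=\rho_k,\qquad\xi_{i'}=\rho_k\xi_{\hat\jmath},
$$
together with the linear equations
$$
\xi_i=\xi_{\hat\jmath},\qquad\xi_{i'}=-1-\delta+2\xi_{\hat\jmath}+\delta\xi_{\hat\jmath+1}.
$$
Eliminating $\xi_i,\xi_{i'},\rho_k$ leaves $(1+\delta u_j)^2=1+2\delta u_j+\delta^2u_{j+1}$, which is the desired equation.

Counting the linear equations of $V$, we now have $r_1+2r_2$ linear equations. In terms of $\xi$, each has the form $\xi_i=\beta_0+\beta_1\xi_j+\beta_2\xi_{j+1}$ with $\beta_1,\beta_2\ge0$. Rewrite it as $A=A'$, where
$$
A=1+\kappa\big(\xi_i+(-\beta_0)_+\big),\qquad A'=1+\kappa\big((\beta_0)_++\beta_1\xi_j+\beta_2\xi_{j+1}\big),
$$
and $\kappa>0$ is so small that both coefficient sums are at most $1+\delta$. Reserve a new index $k$, and replace the equation by the admissible pair
$$
\xi_{2k+1}=\rho_kA,\qquad\xi_{2k+1}=\rho_kA' .
$$
This uses exactly $r$ indices in total. Every $\eta$-close solution of the resulting system has $u\in V$.

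Conversely, let $u\in V$. Put $\xi_{\hat\jmath}=1+\delta u_j$. For each quadratic equation put $\xi_i=\rho_k=\xi_{\hat\jmath}$ and $\xi_{i'}=\xi_{\hat\jmath}^2$. Set the other coordinates of $\xi$ to one, and set $\xi'=0$. For each linear equation put $\rho_k=1/A(\xi)$. Finally, define the probability vector $q$ by
$$
\frac{q_k}{q_0}=\frac{2\rho_k+1}{2\rho_k-1}.
$$
This solves the system. Since $V$ is compact, $\|\theta-\theta^*\|_\infty=O(\delta)$ uniformly in $u$. Fix $\delta$ so that this distance is at most $\min(\eta,\eta')$.

**Three functionals and a readout.** Besides $\Phi$, we use
$$
\Psi_1(f)=f(1,0,0,-\tfrac14)-f(1,0,0,0),
$$
where the last entries are constant polynomials. For an $\eta$-close $\theta$, every $\zeta_{J_k}$ is positive at both points. Hence $\Psi_1(f_\theta)=\frac{q_0}4\sum_{j\ge3}\xi_j'$. Let $\Psi_2$ be the sum of the functionals of Proposition 4 over our admissible equations.

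With $\pi_j(s)=1-2(s-\hat\jmath)^2$, define
$$
\Pi(f)=\Big(f(1,0,0,0),\ \Big(\frac{f(0,0,0,\pi_j)-f(1,0,0,0)}\delta\Big)_{j\in[\nu]}\Big).
$$
If $\xi'_3=\dots=\xi'_n=0$, then $\Pi(f_\theta)=q_0\,(1,u_1,\dots,u_\nu)$.

The rows of $\mathbf X$ are the points of $\Phi$, together with $(t,\mathbf x/\varepsilon)$ for every point $(t,\mathbf x)$ used in $\Psi_1$, $\Psi_2$ or $\Pi$. Reading the corresponding coordinates, we regard all four as linear maps on $\mathbb R^N$.

**The face.** By Proposition 2(a), the equation $\Phi(\mathbf y)=2\mu/L$ defines a face of $\mathcal K$. It is generated by the vectors $(f(\mathbf X),L/2)$ with $\Phi(f)=1$. By (b), $\Psi_1$ is nonnegative on this face, and its zero set is the face generated by those branches with $\xi'_3=\dots=\xi'_n=0$. On this smaller face $\Psi_2$ is nonnegative. Its zero set is a face $\mathcal F$ of $\mathcal K$, generated by the branches that also solve our system.

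The map $\Pi$ sends each of these generators to a positive multiple of $(1,u_1,\dots,u_\nu)$ with $u\in V$. By (c) and the choice of $\delta$, every $u\in V$ occurs. The image of $\mathcal F$ is therefore $\operatorname{cone}(\{1\}\times C)$. ∎

### C.4 Proof of Theorem 2

The face $\mathcal F$ is the intersection of $\mathcal K$ with a linear subspace. Such intersections and linear images preserve $\mathcal Q$-lifts, which proves part 1.

Projections of solution sets of linear matrix inequalities are called spectrahedral shadows. They are closed under affine sections, linear images, polarity and forming the cone over a compact set. Scheiderer (2018) recalls these facts and proves that some compact convex semialgebraic set $C$ is not a spectrahedral shadow. For the data that Theorem 1 assigns to this $C$, the cone $\mathcal K$ is not one either. The polar of the feasible set of (2) is the compact set $\{\mathbf y:P(\mathbf y)\le1\}$, and $\mathcal K$ is the cone over it. This proves part 2.

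The cone of positive semidefinite matrices of order $k+1$ has no lift over a finite product of closed convex cones of dimension at most $k$ (Saunderson, 2020, Example 1.3, Theorem 1.4 and Section 2.2.3). Part 3 follows by applying part 1 to its trace-one section. ∎

## D Proofs of auxiliary results

### D.1 Proof of Lemma 1

**Guards.** Over $\mathbf x=(1,0,0)$ we have $\tau^-=1-2q_0^*>0$ and $\tau^+=1$. We claim that both graph points are midpoints of two points of $\Omega$.

Setting $\pi\equiv\kappa>0$ lowers $\tau^-$ by $\kappa'=\kappa\sum_{j\ge3}(1-2Q_j^*)>0$, while setting $\pi\equiv-\kappa$ changes neither $\tau^-$ nor $\tau^+$. So for small $\kappa$, the two points $(1-2q_0^*\mp\kappa'/2,1,0,\pm\kappa)$ lie in $\Omega$. The two points $(1\pm\kappa/2,1,\pm\kappa,0)$ also lie in $\Omega$. This proves the claim, and the same holds over $(0,1,0)$ by symmetry.

Since $\Omega$ is open, these four graph points are interior to its convex hull. Steinitz's theorem states that an interior point of the convex hull of a set in $\mathbb R^d$ is interior to the convex hull of at most $2d$ points of the set (see Danzer et al., 1963). This gives $4\cdot16$ guards, and (G1) holds for small $\varrho$.

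We have $\tau^+(1,0,\kappa)=1+(6-n)\kappa$. So the point in (G2) lies in $\Omega$ for small $\kappa$, and we take it as the last guard.

**Centers.** Each $O_j^\pm$ has at least $\binom{|F|}2$ cells. To see this, take any nonempty run of consecutive elements of $F\setminus\{j\}$. Let $s_1$ be its first element minus $\frac12$, and let $s_2$ be its last element plus $\frac12$. Let $\pi$ be a small positive multiple of $\varpi(s)(s-s_1)(s-s_2)$, where
$$
\varpi(s)=\begin{cases}-1,&j\in\{1,2\},\\ (s-j)\big(s-\frac{3j'-j}2\big),&I_k=\{j,j'\},\\ (s-j)^2,&j\in F.\end{cases}
$$
In the second case, $\varpi$ is negative at $j'$ and positive at all integers outside $I_k$. Choose $(b_1,b_2)$ near its value at $\mathbf x^j$, with $b_i=0$ exactly when $i=j$. The resulting point lies in a cell of $O_j^-$, and also in a cell of $O_j^+$ when $j\notin F$. Different runs give different cells.

At most $4^{r+1}$ cells carry the same linear function $\tau^\pm$. Indeed, fix the signs of the $2r+2$ forms outside $F$. Then $\tau^\pm$ is a fixed linear function minus $\sum_{i\in E}\ell_i$, where $E=\{i\in F:\ell_i>0\}$. If another such cell has the set $E'\ne E$, then $\sum_E\ell_i>\sum_{E'}\ell_i$ on the first cell, so the two linear functions differ.

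Each cell is open in a six-dimensional space. Choose $n^2$ points in it, any six of them linearly independent, and lift them to the graph. This gives (G3).

If $\mathbf u\notin\mathbb R\mathbf a_j$, then $\mathbf u^\perp\cap\mathbf a_j^\perp$ has dimension six. For each cell, this subspace either equals the graph of the cell's linear function or contains at most five of its centers. The fraction in (G4) is therefore at most
$$
4^{r+1}\Big/\binom{n-2r-2}2+\frac5{n^2},
$$
which is below $1/(1000n)$ for large $n$. ∎

### D.2 Proof of Lemma 2

For $\mathbf c\in Z_j^\pm$, direct calculation gives
$$
\Delta_{\mathbf c,v}\varphi_{\mathbf u}=\Big(|\mathbf u^T\mathbf a_j|-\frac{|\mathbf u^T\mathbf c(v,0)|}{\omega_{\mathbf c}}\Big)_+\in[0,1]. \tag{13}
$$
Let $A_j$ be the average of (13) over $Z_j^-$ at level $3$. Let $B_j$ and $B_j'$ be its averages over $Z_j^+$ at levels $-3$ and $1$, with $B_j=B'_j=0$ for $j\in F$. Then
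$$
\bar\Phi_0(\varphi_{\mathbf u})=S(\varphi_{\mathbf u})+\sum_j(A_j+2B_j'-2B_j),\qquad
\bar\Phi_0(-\varphi_{\mathbf u})=-S(\varphi_{\mathbf u})+\sum_j(2B_j-A_j),
$$
and $|S(\varphi_{\mathbf u})|\le|\mathbf u^T\mathbf e|$.

These formulas give $\bar\Phi_0(\pm\varphi_{\mathbf e})=\pm1$ and $\bar\Phi_0(\pm\varphi_{-\mathbf e})=0$. For $\mathbf u=\pm\mathbf a_j$ they give $\bar\Phi_0(\varphi_{\mathbf u})=1$, while $\bar\Phi_0(-\varphi_{\mathbf u})$ is $1$ for $j\notin F$ and $-1$ for $j\in F$.

It remains to show that all other unit vectors give values below one. Suppose not. Then there is a sequence of counterexamples with $\omega\to0$ and $\mathbf u\to\mathbf u^*$. By (13), a center contributes only if it is orthogonal to $\mathbf u^*$, once we are far enough along the sequence.

*Case 1: $\mathbf u^*$ is none of the vectors $\pm\mathbf a_j$.* If no center is orthogonal to $\mathbf u^*$, both values are at most $|\mathbf u^T\mathbf e|<1$. Otherwise (G1) provides a guard on which $\mathbf u^*$ is negative. Then $\varphi_{\mathbf u}$ eventually vanishes on that guard's segment. By (G4), both values are at most $\frac{129}{130}+\frac3{1000}<1$.

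*Case 2: $\mathbf u^*=\pm\mathbf a_j$.* Only centers of index $j$ contribute. Write $\mathbf u=\pm\upsilon\mathbf a_j+\mathbf d$, where $\mathbf d\perp\mathbf a_j$, $0\ne\mathbf d\to0$ and $1\ge\upsilon\to1$. We may assume that $\mathbf d/\|\mathbf d\|$ converges.

Apply (G4) to the limit of $\mathbf d/\|\mathbf d\|$. There are constants $0<\kappa_1\le\kappa_2$ such that eventually, at the levels in use:

- $|\mathbf d^T\mathbf c(v,0)|\le\kappa_2\|\mathbf d\|$ for all centers of index $j$;
- $|\mathbf d^T\mathbf c(v,0)|\ge\kappa_1\|\mathbf d\|$ for at least three quarters of each set $Z_j^\pm$.

Put $\sigma=\min(\upsilon,\kappa_2\|\mathbf d\|/\omega)$, and note that $\sigma/\|\mathbf d\|\to\infty$. We have $\mathbf u^T\mathbf c(v,0)=\mathbf d^T\mathbf c(v,0)$, and eventually $\kappa_1/\omega^2\ge\kappa_2/\omega$. So (13) gives
$$
\upsilon-\sigma\le A_j\le\upsilon-\frac{3\kappa_1}{4\kappa_2}\sigma,\qquad B_j\le\upsilon-\frac34\sigma,\qquad|B_j'-B_j|\le16\Lambda\varepsilon\|\mathbf d\| .
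$$
Consequently, far enough along the sequence,
$$
\bar\Phi_0(\varphi_{\mathbf u})\le1-\frac{3\kappa_1}{4\kappa_2}\sigma+O(\|\mathbf d\|)<1,\qquad
\bar\Phi_0(-\varphi_{\mathbf u})\le1-\frac\sigma2+\|\mathbf d\|<1 .
$$
Both cases give a contradiction. ∎

### D.3 Proof of Lemma 3

Let $\alpha_x$ be the Frobenius norm of the rows of $\mathbf W_1$ that multiply $\mathbf x$, so that $\alpha_t^2+\alpha_x^2\le1$. Let $\operatorname{osc}(h)$ be the diameter of the set consisting of $0$ and all slopes of $h$ on vertical segments. This is a seminorm.

Taking the maximum or minimum with zero multiplies each slope by a number in $[0,1]$, so it does not increase $\operatorname{osc}$. In the first layer, the vector of the neurons' oscillations has Euclidean norm at most $\alpha_t$. By Cauchy–Schwarz, the same holds in every layer. The same argument applies to the Lipschitz constant in $\mathbf x$. Thus every $h\in\mathcal H_l\cup\mathcal M_l$ with $l\ge1$ satisfies
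$$
\operatorname{osc}(h)\le\alpha_t\le1,\qquad|\Delta_{\mathbf c,v}h|\le2\alpha_x. \tag{14}
$$
In particular, $h$ is $1$-Lipschitz in $t$.

The slope terms of $\Phi(f)$ form one average of slopes minus half of another, so their absolute value is at most $\alpha_t$. The remaining terms compare second differences four levels apart. Each such comparison is at most $16\gamma_{\mathbf c}/\omega_{\mathbf c}=64\Lambda\varepsilon$ in absolute value. Hence $1\le\alpha_t+192n\Lambda\varepsilon$, and
$$
\alpha_x^2\le1-\alpha_t^2\le384n\Lambda\varepsilon .
$$
By (6), $\alpha_t^2\ge1/2$ and $24n\alpha_x\le s_0/300$.

**(i)** By (14), every slope of $h$ is at least $S(h)-1$, and $S(h)\le1$. Therefore
$$
1\le\bar\Phi(h)\le S(h)+\tfrac12(1-S(h))+12n\alpha_x .
$$
This gives $S(h)\ge1-s_0/300$. Each test slope is at most one and has weight at least $s_0$, which proves (i).

**(ii)** Write $h=\sum_iw_i(\mathbf W_{1,i}^T\mathbf z)_+$ and $\mu_i=w_i\mathbf W_{1,i}^T\mathbf e$, so that $\sum_i|\mu_i|\le1$. Every slope of $h$ equals $\sum_i\mu_iG_i$, where $G_i$ is the fraction of the segment on which $\mathbf W_{1,i}^T\mathbf z\ge0$. By (i), the positive $\mu_i$ sum to at least $1-\frac1{300}$. Hence $\sum_i\mu_i\ge1-\frac2{300}$.

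If a neuron's preactivation is negative at a guard, then $G_i\le\frac12$ on that guard's segment. By (i), these neurons have total $|\mu_i|$ at most $\frac2{300}$ for each guard, and so at most $\frac{130}{300}$ over all guards. Every other neuron has $G_i=1$ on all segments in the convex hull of the guards. Therefore
$$
h[\Gamma_{\mathbf c}]\ge1-\frac{132}{300}>\frac12,\qquad R_{\mathbf c}h\le2\alpha_x-\frac1{4n}<0 .
$$

**(iii)** By (i), each test slope of $\psi$ exceeds $\frac12$. It is the slope of $h$ times a number in $[0,1]$, so $S(\psi)\le S(h)$.

Let $\psi=\max(h,0)$. A test segment at $\mathbf c$ has length $4\gamma_{\mathbf c}$, so $\psi>2\gamma_{\mathbf c}$ at its top. Since $\psi$ is $1$-Lipschitz in $t$, it is positive within two levels of the top. This gives the stated signs. At those points $\psi=h$, so all terms of $\bar\Phi$ other than $S$ and $(R_{\mathbf c})_+$ agree on $\psi$ and $h$. The first inequality in (5) gives $(R_{\mathbf c}\psi)_+\le(R_{\mathbf c}h)_+$.

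Let $\psi=\min(h,0)$. In the same way, $\psi$ is negative within half a segment length of the bottom of each test segment, including the guard segments. This gives the stated signs. Now all terms of $\bar\Phi$ other than $S$ and $(\Delta_{\mathbf c,1})_+$ agree on $\psi$ and $h$. The second inequality in (5) gives $(\Delta_{\mathbf c,1}\psi)_+\le(\Delta_{\mathbf c,1}h)_+$.

In both cases $\bar\Phi(\psi)\le\bar\Phi(h)$. ∎
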